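\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newcommand{\tO}{\widetilde O}
\title{Subquadratic Computation of Expected Hypervolume Improvement in Six Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The expected hypervolume improvement (EHVI) measures how much a candidate with a Gaussian prediction is expected to enlarge the region dominated by $n$ known points. For two and three objectives it can be computed in optimal time $\Theta(n\log n)$. For six objectives the best published bound is $n^2$, up to logarithmic factors, and rests on Chan's hypervolume algorithm of 2013. This paper gives an exact deterministic algorithm for six objectives with time complexity $O(n^{9/5+\varepsilon})$ for every $\varepsilon>0$. The algorithm does not use fast matrix multiplication. A reduction from 9-clique counting shows that the exponent $9/5$ is optimal among combinatorial algorithms, unless the Combinatorial Clique Hypothesis fails. Both results also hold for the hypervolume indicator.
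\end{abstract}

\section{Introduction}

When objective functions are expensive, an optimizer can consult a statistical model before it spends an evaluation. The EHVI \cite{thesis} turns the prediction of such a model into a single score. Since this score is needed for many candidates, the cost of computing it exactly has received much attention.

Hupkens, Emmerich and Deutz \cite{HED} obtained time $O(n^2)$ for two objectives and $O(n^3)$ for three, and conjectured $O(n^m)$ for $m$ objectives. Later work settled the first two cases and reduced the general bound to $\tO(n^{m/3})$, where $\tO$ hides powers of $\log n$. Six is the smallest number of objectives for which this bound is quadratic. We improve it, and determine the best exponent that combinatorial algorithms can achieve in this dimension under a standard hypothesis.

\begin{theorem}\label{upper}
For every $\varepsilon>0$, the EHVI with respect to $n$ points in six objectives can be computed exactly and deterministically in time $O(n^{9/5+\varepsilon})$. The same holds for the hypervolume indicator.
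\end{theorem}

\begin{theorem}\label{lower}
Suppose that the six-objective hypervolume indicator, or the six-objective EHVI with unit variances, can be computed in time $O(n^\gamma)$, where $\gamma\ge1$. Then $64$ calls to this algorithm count the $9$-cliques of a graph with $\beta$ vertices in total time $\tO(\beta^{5\gamma})$.
\end{theorem}

The Combinatorial Clique Hypothesis states that no combinatorial algorithm detects a $k$-clique in time $O(\beta^{k-\delta})$, for any fixed $k\ge3$ and $\delta>0$. As usual, ``combinatorial'' excludes the algebraic techniques of fast matrix multiplication. Under this hypothesis Theorem~\ref{lower} rules out combinatorial algorithms with $\gamma<9/5$. Theorem~\ref{upper} is unconditional.

Section~\ref{prelim} fixes the problem and Section~\ref{related} reviews earlier work. Section~\ref{joins} writes the EHVI as a signed sum of joins of small tables. Section~\ref{width} shows how to evaluate these joins within the claimed time. Section~\ref{lb} proves the lower bound, and Section~\ref{end} concludes.

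\section{Preliminaries}\label{prelim}

All objectives are maximized. Let $P\subset\mathbb R^m$ consist of $n\ge1$ points that dominate a reference point $r$. Put $\mathrm{DomSet}(P)=\bigcup_{p\in P}[r,p]$. The volume of this set is the \emph{hypervolume indicator} $\mathrm{HV}(P)$. The \emph{hypervolume improvement} $\mathrm{HI}(y,P)$ is the volume of $\{z:r\le z\le y\}\setminus\mathrm{DomSet}(P)$.

\subsection{The Expected Hypervolume Improvement}

\begin{problem}
Given $P$, $r$, and the means $\mu_i$ and standard deviations $\sigma_i>0$ of independent normal variables $\xi_1,\dots,\xi_m$, compute $\mathrm{EHVI}=\mathbb E\,\mathrm{HI}(\xi,P)$.
\end{problem}

As in \cite{HED}, real arithmetic, comparisons and evaluations of the standard normal density $\phi$ and distribution function $\Phi$ take unit time. Our algorithm needs only $O(n)$ such evaluations.

\subsection{Decomposition into One-Dimensional Improvements}

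Sort the $i$-th coordinates of $P$ as $s_i[1]\le\dots\le s_i[n]$, and put $s_i[0]=r_i$ and $s_i[n+1]=\infty$. Let $\rho_i(p)\in\{1,\dots,n\}$ be the rank of $p$ in this order, with ties broken arbitrarily. An index vector $a$ denotes the grid cell $\prod_i[s_i[a_i],s_i[a_i+1])$. The dominated cells form the set
\[
\mathcal D=\{a:\text{ some }p\in P\text{ has }a_i<\rho_i(p)\text{ for all }i\}.
\]
The one-dimensional expected improvement over a level $s$ is
\[
\psi_i(s)=\int_s^\infty\Pr(\xi_i\ge z)\,dz
=\sigma_i\phi\Big(\frac{\mu_i-s}{\sigma_i}\Big)+(\mu_i-s)\Phi\Big(\frac{\mu_i-s}{\sigma_i}\Big).
\]
Put $w_i(k)=\psi_i(s_i[k])-\psi_i(s_i[k+1])$ for $0\le k\le n$, where $\psi_i(\infty)=0$. By Fubini's theorem and independence,
\begin{equation}\label{sum}
\mathrm{EHVI}=\int_{z\ge r,\ z\notin\mathrm{DomSet}(P)}\prod_i\Pr(\xi_i\ge z_i)\,dz
=\sum_{a\notin\mathcal D}\prod_i w_i(a_i).
\end{equation}
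We evaluate the last sum for arbitrary weights. Taking interval lengths as weights, with $w_i(n)=0$, gives the volume of the bounding box minus $\mathrm{HV}(P)$.

\section{Related Work}\label{related}

The bounds of \cite{HED} were improved to $\Theta(n\log n)$ for two objectives by Emmerich et al.\ \cite{two} and for three by Yang et al.\ \cite{three}. Box decompositions give $O(n^{\lfloor m/2\rfloor})$ for fixed $m\ge4$ \cite{boxes}. Deng et al.\ \cite{Deng} showed that the EHVI is a hypervolume improvement in transformed coordinates, and \eqref{sum} is a form of their identity. Chan's $\tO(n^{m/3})$ hypervolume algorithm \cite{Chan13} therefore applies to the EHVI. A review from December 2026 \cite{review} still lists this as the best bound for fixed $m\ge4$. On the other side, Chan's clique reduction \cite{Chan10} and Bringmann's dimension-doubling reduction \cite{Bringmann} give a conditional lower bound with exponent $3/2$ for six objectives.

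Several of our tools are known:
\begin{itemize}
\item Dyadic boxes were used to relate box covers to database joins by Abo Khamis et al.\ \cite{Tetris}.
\item The splitting of tables into uniform parts, and join bounds based on degrees, come from \cite{Alon,Marx,JR}.
\item The peeling argument in Lemma~\ref{tables} is that of the projection inequality for weak antichains \cite{Engel}.
\item Lemma~\ref{halving} is an analogue of the $O(n^{\lfloor m/2\rfloor})$ bound on the complexity of a union of orthants \cite{BSTY}. Section~\ref{caseone} adapts Chan's idea \cite{Chan13} of simplifying constraints that involve only two axes.
\item The lower bound builds on prefix covering designs \cite{GK} and clique embeddings \cite{FKZ}.
\end{itemize}
The main new ingredients are the width bound of Proposition~\ref{main} and the 9-clique construction that matches it.

\section{Decomposition of the 6-D Expected Hypervolume Improvement into Joins}\label{joins}

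From now on $m=6$. Fix a large integer $L$ and put
\[
\eta=1/L,\qquad \beta=\lceil(n+1)^{\eta}\rceil,\qquad N=\beta^L=O(n).
\]
Constants and powers of $\log n$ in running times may depend on $L$. Extend the grid to $\{0,\dots,N-1\}^6$ with zero weights, and write each index with $L$ digits in base $\beta$, most significant first.

\subsection{Shapes and Tables}

A \emph{shape} is a vector $X\in\{0,\dots,L\}^6$. We identify it with the set of digit positions $\{(i,l):1\le l\le X_i\}$, and call these positions \emph{digits}. Union and intersection of shapes are thus coordinatewise maximum and minimum. We say that $X$ \emph{covers} $Y$ on axis $i$ if $X_i\ge Y_i$, and \emph{exceeds} it there if $X_i>Y_i$. The shape $X^{-i}$ is $X$ with entry $i$ set to zero.

A \emph{block} of shape $X$ is the set of cells with prescribed values on the digits of $X$. Its \emph{parents} arise by forgetting the last prescribed digit of one axis. A block is \emph{maximal} if it lies in $\mathcal D$ and none of its parents does. A \emph{table} $R$ of shape $e$ is a nonempty set of blocks of shape $e$. For $X\subseteq e$, let $\pi_XR$ be the set of their restrictions to $X$.

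\begin{definition}
A table $R$ of shape $e$ is \emph{regular} if it has at most $n\beta^6$ blocks and satisfies the following.
\begin{itemize}
\item[(D)] For every shape $X\subsetneq e$ there is an axis $i$ with $X_i<e_i$ such that, within $R$, the values on $X^{-i}$ determine the values on $X$.
\item[(U)] For every shape $X\subseteq e$, the fibres of $R\to\pi_XR$ have the same size up to a factor $\tO(1)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{tables}
The maximal blocks of any shape $e$ can be computed and partitioned into $\tO(1)$ regular tables in time $\tO(n\beta^6)$.
\end{lemma}

\begin{proof}
The top cell of a maximal block lies in the orthant $\{a:a_i<\rho_i(p)\ \forall i\}$ of some $p\in P$. The whole block then lies in this orthant and no parent does. So on each axis with $e_i>0$ the parent interval contains $\rho_i(p)$. This leaves at most $\beta^6$ candidates per point. Each is tested by at most seven dominance queries in a range tree \cite{Bentley}.

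For (D), fix $X\subsetneq e$ and let $I=\{i:X_i<e_i\}$. Consider the restrictions of the maximal blocks to $X$. No restriction is strictly below another on all axes in $I$ and equal to it on the other axes. Otherwise a parent of the first block, taken on an axis of $I$, would be dominated by the second block and would lie in $\mathcal D$.

Now make one round for each $i\in I$. In this round remove, from every line parallel to axis $i$, the largest remaining restriction. Among the restrictions removed in that round, the other axes determine axis $i$. Nothing survives all rounds: from a survivor we could go through the rounds backwards and increase each axis of $I$ in turn, which has just been excluded. The common refinement of these partitions over all $X$ has $O(1)$ parts. Each part, and each of its nonempty subsets, satisfies (D).

For (U), let $R$ be a part, $\kappa=(L+1)^6$ and $\lambda=1+\lfloor\log_2|R|\rfloor$. Classify the blocks by the sizes of their fibres for all $X\subseteq e$, rounded down to powers of two. The largest class $R'$ has at least $|R|/\lambda^\kappa$ blocks. Let $u_X$ be its rounded fibre size for $X$. It meets at most $|R|/u_X$ fibres for $X$. As long as $R'$ has a nonempty fibre, for some $X$, of current size below $u_X/(2\kappa\lambda^\kappa)$, delete that fibre. At most $|R|/(2\lambda^\kappa)$ blocks are deleted, and what remains satisfies (U). Remove this table from $R$ and repeat. After $\tO(1)$ repetitions $R$ is empty.
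\end{proof}

Every dominated cell lies in a maximal block. Hence the indicator of $a\notin\mathcal D$ is the product, over the $(L+1)^6$ shapes, of
\[
1-[a\text{ lies in a maximal block of that shape}].
\]
Expanding the product and applying Lemma~\ref{tables} writes \eqref{sum} as a signed sum of $\tO(1)$ \emph{joins}
\begin{equation}\label{join}
\sum_a\ \prod_{i=1}^6w_i(a_i)\prod_{e\in E}[a\text{ lies in a block of }R_e].
\end{equation}
Here $E$ is a set of shapes, called \emph{edges}, and $R_e$ is a regular table of shape $e$. The case $E=\emptyset$ is trivial. Otherwise let $V=\bigcup E$. All shapes below are contained in $V$.

\subsection{Evaluation of a Join}

For $X\subseteq e\in E$ put $h_e(X)=\log_N|\pi_XR_e|$. Then $h_e(\emptyset)=0$ and $h_e(e)\le1+6\eta$. Adding one digit increases $h_e$ by an amount in $[0,\eta]$.

Suppose that a shape $X$ is known. A \emph{step} chooses an edge $e$ and shapes $Z\subseteq Z'\subseteq e$ with $Z\subseteq X$. It makes $X\cup Z'$ known, at the price $h_e(Z')-h_e(Z)$. The \emph{cost} $c(Y\mid X)$ is the least total price of steps that lead from $X$ to a shape containing $Y$. Write $c(Y)=c(Y\mid\emptyset)$. The cost is nondecreasing in $Y$, nonincreasing in $X$, and satisfies
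\[
c(Y\cup Y'\mid X)\le c(Y\mid X)+c(Y'\mid X\cup Y).
\]
The next digit on any axis costs at most $\eta$. A dependency provided by (D) is a step of price zero.

A \emph{tree decomposition} is a tree whose nodes carry subsets of $V$, called \emph{bags}. Every edge must lie in a bag, and the bags containing any given digit must form a subtree. The cost of a bag is that of the smallest shape containing it.

\begin{lemma}\label{evaluate}
If there is a tree decomposition whose bags cost at most $\alpha$, then \eqref{join} can be evaluated in time $\tO(N^\alpha+N^{1+6\eta})$.
\end{lemma}

\begin{proof}
There are $O(1)$ shapes and $O(1)$ tree decompositions without redundant bags. So all costs, and a best decomposition, can be found by exhaustive search.

By (U), an element of $\pi_ZR_e$ has $\tO(N^{h_e(Z')-h_e(Z)})$ extensions in $\pi_{Z'}R_e$. For each bag follow a cheapest sequence of at most $6L$ steps, looking up extensions in sorted tables. This produces a list of $\tO(N^\alpha)$ assignments to the bag. The list contains the restriction of every cell that satisfies all tables, so confining each bag to its list does not change \eqref{join}.

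Sum each $w_i$ over the digits outside $V$. The result depends only on digits that lie in a single edge. Every factor of \eqref{join} can now be assigned to a bag. Variable elimination along the tree \cite{Dechter} computes the sum in time near-linear in the sizes of the lists and tables.
\end{proof}

\section{$O(n^{9/5+\varepsilon})$-Time 6-D Expected Hypervolume Improvement Calculations}\label{width}

Write $x\lesssim y$ for $x\le y+O(\eta)$, where the constant is absolute. In particular it does not depend on $L$ or $|E|$.

\begin{proposition}\label{main}
Every join \eqref{join} has a tree decomposition all of whose bags cost $\lesssim9/5$.
\end{proposition}

Together with Lemma~\ref{evaluate} this gives total time $\tO(n^{9/5+O(\eta)})$. Theorem~\ref{upper} follows by choosing $L$ large.

To prove the proposition we reveal all edges at a common speed. If this stays cheap until no edge has hidden digits on more than two axes, the process itself yields a decomposition. Otherwise two edges are almost independent. We then sort all edges by how much of one of these two they contain, and obtain a decomposition along a path.

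\subsection{Tight Shapes}

Call $Y$ \emph{free} given $X$ if $c(Y\mid X)\lesssim0$. A union of shapes is already the union of at most six of them. Hence a union of shapes that are each free given $X$ is free given $X$.

A shape $Y$ is \emph{tight} if $c(Y\mid Y^{-i})\le6\eta$ for every axis $i$. Thus \emph{a tight shape is free once it is covered on all axes but one}. We use this rule throughout.

\begin{lemma}\label{chain}
Every edge $e$ is the last member of a chain of tight shapes that starts with $\emptyset$ and grows by one digit at a time.
\end{lemma}

\begin{proof}
For $X\subseteq e$, let $X^+$ be $X$ with one more digit on every axis where $X_i<e_i$. Start with $X=\emptyset$. While $X^+\ne e$, apply (D) to $X^+$ and add to $X$ the next digit of the axis obtained.

At all times, and for each $i$, the shape $(X^+)^{-i}$ determines the digits of $X$ on axis $i$. Indeed, this was true when axis $i$ was last extended, and $X^+$ only grows. Hence $c(X\mid X^{-i})\le5\eta$. Once $X^+=e$, add the remaining digits in any order. There is at most one per axis, so the bound increases by at most $\eta$.
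\end{proof}

Fix one such chain for every edge.

\begin{lemma}[Halving]\label{halving}
Let $\mathcal G$ be a family of tight shapes that exceed a shape $B$ only on axes in a set $J$. There is a subfamily $\mathcal H$ with $|\mathcal H|\le|J|/2$ such that $\bigcup\mathcal G$ is free given $B\cup\bigcup\mathcal H$. Moreover, if $|\mathcal H|=|J|/2$, then $\bigcup\mathcal H$ exceeds $B$ on every axis of $J$.
\end{lemma}

\begin{proof}
We use induction on $|J|$. The statement is trivial if $J$ or $\mathcal G$ is empty. For $j\in J$, let $g_j\in\mathcal G$ be longest on axis $j$. It suffices to make the $g_j$ free. If all $g_j$ with $j\ne i$ are known, then $g_i$ is free by tightness.

Suppose that for some $i\in J$ no $g_j$ with $j\ne i$ exceeds $B$ on axis $i$. Apply induction to these $g_j$ and $J\setminus\{i\}$. This uses fewer than $|J|/2$ shapes.

Otherwise fix $i\in J$. Among the $g_j$ with $j\ne i$ take one that is longest on axis $i$. It exceeds $B$ on both axes $i$ and $j$. Raise $B$ to $g_j$ on these two axes. The shapes $g_l$ with $l\ne i,j$ exceed the raised shape only on $J\setminus\{i,j\}$. Apply induction to them and add $g_j$ to the resulting subfamily. Both assertions follow.
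\end{proof}

For $t=0,\eta,2\eta,\dots,1+6\eta$, let $e(t)$ be the last member of the chain of $e$ on which $h_e\le t$. Put $A(t)=\bigcup_{e\in E}e(t)$. Either $e(t)=e$ or $h_e(e(t))>t-\eta$. Consequently
\begin{equation}\label{sweep}
c(e(t))\le t,\qquad c(e\mid e(t))\lesssim1-t,\qquad c(A(t+\eta)\mid A(t))\lesssim0.
\end{equation}
Also $c(A(0))=0$ and $A(1+6\eta)=V$. An edge is \emph{wide at time $t$} if it exceeds $A(t)$ on at least three axes.

\subsection{First Case: All Wide Edges Are Cheap}\label{caseone}

Assume that $c(A(t)\cup e)\le9/5$ whenever $e$ is wide at time $t$. Let $t_e$ be the first time at which $e$ is not wide, and put $A_e=A(t_e)$. By \eqref{sweep},
\[
c(A_e\cup e)\lesssim9/5.
\]
This also holds if $t_e=0$, because $c(e)\lesssim1$. Let $A^*$ be the largest of the $A_e$.

For a digit $p$, let $[p]$ be the smallest shape containing it. For digits $p,q$ of an edge $e$, draw an \emph{arrow} $p\to q$ if $c([q]\mid A_e\cup[p])=0$. Each digit points to the earlier digits of its axis, so a set closed under arrows is a shape.

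Let $M_0$ consist of $A^*$ and all digits reachable from it. Then $c(M_0\mid A^*)=0$, so $c(M_0)\lesssim9/5$. If $M_{k-1}\ne V$, choose among the edges not contained in $M_{k-1}$ an edge $e$ with largest $t_e$, and a digit $p\in e\setminus M_{k-1}$. Obtain $M_k$ by adding $p$ and all digits reachable from it.

Order the digits so that $M_0$ comes first, then $M_1\setminus M_0$, and so on. Call two digits adjacent if they lie in a common edge. We use the tree decomposition given by eliminating digits from last to first. The bag of $q$ consists of $q$ and the earlier digits joined to $q$ by a path whose inner digits are later than $q$. The bags of digits in $M_0$ lie in $M_0$.

Consider $k\ge1$, with $e$ and $p$ as above. Put $M=M_{k-1}$ and $X=A_e\cup e$. Every edge $g\not\subseteq M$ has $A_g\subseteq X$. A path of arrows from $p$ to a digit outside $M$ never enters $M$, so it uses only such edges. Thus $c([q]\mid X)=0$ for all $q\in M_k\setminus M$.

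Let $C$ be the connected component of $p$ in $V\setminus M$. The bag of a digit in $M_k\setminus M$ lies in the union of $M_k\setminus M$ and the shapes $g\cap M$, where $g$ ranges over the edges that meet $C$. It remains to show that these shapes are free given $X$.

If $C$ meets axis $i$, it contains the first digit $q_i$ of that axis outside $M$. Let $g$ be an edge containing $q_i$. It exceeds $A_g$ on axis $i$ and on at most one other axis $j$. If there is such a $j$, let $u=\min(g_j,M_j)$. We claim that the first $u$ digits of axis $j$ cost at most $\eta$ given $X\cup[q_i]$.

This is clear if $u\le1$. Otherwise cut $g$ after $q_i$ on axis $i$ and after $u-1$ digits on axis $j$, and apply (D). The axis obtained is $i$ or $j$. If it were $i$, there would be an arrow from $(j,u-1)\in M$ to $q_i\notin M$, which is impossible. So it is $j$, and the claim follows by paying for one more digit.

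If $g$ also contains $q_j$, the claim gives $c([q_j]\mid X\cup[q_i])\le2\eta$. Since $C$ is connected and $[p]\subseteq X$, all the shapes $[q_i]$ together cost at most $10\eta$ given $X$. The claim then shows that every $g\cap M$ is free. All bags therefore cost $\lesssim9/5$.

\subsection{Second Case: Some Wide Edge Is Expensive}

Now fix a time $t$ and an edge $e$ that is wide at time $t$ and has $c(A(t)\cup e)>9/5$. Number the axes so that $e$ exceeds $A(t)$ on axes $1,2,3$. The tight shapes $g(t)$ exceed $e$ only on axes $4,5,6$. By Lemma~\ref{halving} there is an edge $f$ such that $A(t)$ is free given $e\cup F$, where $F=f(t)$. Since $c(e)\lesssim1$,
\begin{equation}\label{far}
c(F\mid e)\gtrsim4/5.
\end{equation}
In particular $t\gtrsim4/5$. Put
\[
\theta=1-t,\qquad \Delta=t-4/5.
\]
Both numbers are $\gtrsim0$, and $\theta+\Delta=1/5$. For every shape $X\subseteq F$ we have $c(F\mid e)\le c(X\mid e)+h_f(F)-h_f(X)$. As $h_f(F)\le t$ and $c(X)\le h_f(X)$, \eqref{far} gives
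\begin{equation}\label{indep}
c(X)\lesssim c(X\mid e)+\Delta\qquad(X\subseteq F).
\end{equation}

Let $\emptyset=F^0\subset\dots\subset F^k=F$ be the chain of $f$ up to $F$. Put $b_s=c(F^s\mid e)$, which is nondecreasing in $s$. Let $K$ be the part of $F$ on axes $1,2,3$, so that $K\subseteq e$. The \emph{position} of an edge $g$ is the largest $s$ such that $g$ covers $F^s$ on at least two of the axes $4,5,6$.

If $g$ has position at least $s$, then $F^s$ is free given $e\cup(g\cap F^s)$. Hence $c(g\cap F^s\mid e)\gtrsim b_s$. For every shape $X\subseteq g\cap e$ it follows that
\begin{equation}\label{high}
h_g\big(X\cup(g\cap F^s)\big)-h_g(X)\gtrsim b_s,
\qquad\text{and so}\qquad c(g\mid F^s)\lesssim1-b_s.
\end{equation}
If $g$ has position at most $s<k$, then $g$ exceeds $F^s$ on at most one of the axes $4,5,6$, because $F^{s+1}$ has only one more digit than $F^s$. Tightness and \eqref{sweep} give
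\begin{equation}\label{low}
c(g(t)\mid e\cup F^s)\lesssim0,\qquad c(g\mid e\cup F^s)\lesssim\theta.
\end{equation}

Sort the edges by nondecreasing position. For an edge in this list, call it and its predecessors \emph{low}, and call it and its successors \emph{high}. Its bag is
\[
S=\Big(\bigcup\text{low edges}\Big)\cap\Big(\bigcup\text{high edges}\Big).
\]
These bags, arranged in a path, form a tree decomposition. Fix one bag $S$. Let $s$ be the position of its edge and put $b=b_s$. We show $c(S)\lesssim9/5$ in four steps.

\paragraph{Step 1: the bound holds if $b\gtrsim3/5$.}
Apply Lemma~\ref{halving} to the high edges, with $B=F^s$ and all six axes. If it selects at most two edges, then by \eqref{indep} and \eqref{high},
\[
c(S)\lesssim b+\Delta+2(1-b)\lesssim8/5.
\]
Otherwise it selects three edges $g,g',g''$ whose union contains $F^s$. Pay first for $g$, $g'\cap e$ and $g''\cap e$. These cover $F^s$ on axes $1,2,3$, and $g$ covers it on two further axes. So $F^s$ is now free. By \eqref{high} with $X=g'\cap e$, the rest of $g'$ costs $\lesssim1-b-h_{g'}(g'\cap e)$. The two payments for $g'$ thus total $\lesssim1-b$, and likewise for $g''$. Therefore
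\[
c(S)\lesssim1+2(1-b)\lesssim9/5.
\]

By \eqref{far}, Step 1 includes the case $s=k$. From now on assume $b<3/5$ and $s<k$. Let $U$ be the union of the low edges, so that $S\subseteq U$. Put
\[
\Lambda=\bigcup_{g\text{ low}}g(t),\qquad B=F^s\cup K\cup\Lambda.
\]
By \eqref{low}, $B$ is free given $e\cup F^s$.

\paragraph{Step 2: the cost of $U$ given $B$.}
For $i=1,2,3$, let $g_i$ be a low edge that is longest on axis $i$. Every low edge exceeds $F^s\cup g_1\cup g_2\cup g_3$ on at most one axis, so $U$ is free given this shape. Each $g_i$ costs $\lesssim\theta$ given $B$. We claim that
\begin{equation}\label{tails}
c(U\mid B)\lesssim2\theta,
\end{equation}
apart from one exceptional configuration.

If $g_1\cup g_2\cup g_3$ exceeds $F^s$ on at most two of the axes $4,5,6$, then \eqref{tails} follows from Lemma~\ref{halving} with $|J|\le5$. Otherwise renumber axes $4,5,6$ so that $g_i$ exceeds $F^s$ on axis $i+3$. Let $l_i$ be the largest index such that $g_i$ covers $F^{l_i}$ on axis $i+3$. By symmetry assume that $l_3$ is the smallest of the three.

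Suppose $l_3<k$. Then $F^{l_3}$ covers $g_3$ on axis $6$. Pay $2\theta$ for $g_1$ and $g_2$. Together with $K$ they cover $F^{l_3}$ on axes $1,\dots,5$, so $F^{l_3}$ is free. Now $g_3$ is covered on all axes except axis $3$, so it is free too. This proves \eqref{tails}.

The \emph{exceptional configuration} is the remaining one, in which each $g_i$ covers $F$ on axis $i+3$. In this case renumber so that $g_1,g_2,g_3$ have nondecreasing positions. Let $s'\le s$ be the position of $g_2$ and put $b'=b_{s'}$. By \eqref{low}, $g_1$ and $g_2$ together cost $\lesssim2\theta$ given $e\cup F^{s'}$. After that $F$ is free. Hence \eqref{far} gives
\begin{equation}\label{exc}
b\ge b'\gtrsim4/5-2\theta.
\end{equation}

\paragraph{Step 3: the bound holds if $F$ covers $\Lambda$ on axes $4,5,6$.}
The shape $D=F^s\cup K\cup(\Lambda\cap F)$ lies in $F$ and has $c(D\mid e)\lesssim b$. So $c(D)\lesssim b+\Delta$ by \eqref{indep}. Since $\Lambda$ exceeds $D$ only on axes $1,2,3$, Lemma~\ref{halving} and \eqref{sweep} give $c(\Lambda\mid D)\lesssim t$. If \eqref{tails} holds, then
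\[
c(S)\lesssim b+\Delta+t+2\theta=b+6/5<9/5.
\]

In the exceptional configuration, pay $b'+\Delta$ for $F^{s'}\cup K$, by \eqref{indep}. Then pay $1-b'$ for each of $g_2$ and $g_3$, by \eqref{high}. Now $F$ is free. The shape $g_1(t)$ is covered by $g_2\cup g_3$ on axes $2,3$ and by $F$ on axes $4,5,6$, so it is free as well. Finally pay $\theta$ for $g_1$, after which $U$ is free. By \eqref{exc},
\[
c(S)\lesssim2-b'+\Delta+\theta=11/5-b'\lesssim7/5+2\theta\lesssim9/5.
\]

\paragraph{Step 4: the bound holds if $\Lambda$ exceeds $F$ on one of the axes $4,5,6$.}
If \eqref{tails} holds and $b\le4/5-2\theta$, then $c(S)\lesssim c(e)+b+2\theta\lesssim9/5$. In view of \eqref{exc} we may therefore assume
\begin{equation}\label{middle}
b\gtrsim4/5-2\theta=2/5+2\Delta.
\end{equation}
The numbering from Step 2 is no longer needed. Let axis $6$ be one on which $\Lambda$ exceeds $F$. Let $D$ consist of $F^s$, $K$ and the part of $F$ on axis $6$. Then $D\subseteq B$, so $D$ is free given $e\cup F^s$. By \eqref{indep}, $c(D)\lesssim b+\Delta$.

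The \emph{reach} of an edge $g$ is the largest $l$ such that $g$ covers $F^l$ on axis $4$ or on axis $5$. If $g$ has reach $l$, then $F^l$ is free given $D\cup(g\cap F)$. If moreover $l<k$, then $F^l$ covers $g$ on both axes $4$ and $5$.

Let $l_0$ be the largest reach of a low edge. By \eqref{low}, $c(F^{l_0}\mid e\cup F^s)\lesssim\theta$. If $l_0=k$, then $b\gtrsim4/5-\theta\gtrsim3/5$ by \eqref{far}, and Step 1 applies. So assume $l_0<k$. Then $F^{l_0}$ covers $S$ on axes $4,5$, and \eqref{indep} gives
\begin{equation}\label{extended}
c(D\cup F^{l_0})\lesssim b+\theta+\Delta=b+1/5.
\end{equation}

For $i\in\{1,2,3,6\}$, let $y_i$ be a high edge that is longest on axis $i$. Then
\[
S\subseteq F^{l_0}\cup y_1\cup y_2\cup y_3\cup y_6.
\]
Let $\nu$ be the number of indices $i$ for which $y_i$ has reach $k$.

Suppose $\nu=0$. Pay for $D\cup F^{l_0}$, and pay $1-b$ for a $y_i$ of largest reach $l$. Then $F^l$ is free, and it covers all four edges on axes $4,5$. The other three edges exceed what is known on at most three axes. By Lemma~\ref{halving}, one more payment of $1-b$ suffices. From \eqref{extended} and \eqref{middle},
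\[
c(S)\lesssim b+1/5+2(1-b)\lesssim9/5.
\]

Suppose $\nu\ge1$, and let $y$ be a high edge of reach $k$. Given $e\cup(y\cap F)$, first $F^s$, then $D$, and then $F$ is free. So $h_y(y\cap F)\gtrsim4/5$ by \eqref{far}, and hence $c(y\mid F)\lesssim1/5$.

Pay for $D$, and pay $1-b$ for one $y_i$ of reach $k$. Then $F$ is free. Pay $1/5$ for each of the other $\nu-1$ edges $y_i$ of reach $k$. The remaining $y_i$ are covered by $F$ on axes $4,5$, so they exceed what is known on at most $4-\nu$ axes. Lemma~\ref{halving} completes the calculation with $\lfloor(4-\nu)/2\rfloor$ payments of $1-b$. Since $1-b>2/5$, for each $\nu\in\{1,2,3,4\}$ we have
\[
(1-b)+\frac{\nu-1}{5}+\Big\lfloor\frac{4-\nu}{2}\Big\rfloor(1-b)\le2(1-b)+\frac15.
\]
By \eqref{middle},
\[
c(S)\lesssim b+\Delta+2(1-b)+1/5\lesssim9/5-\Delta\lesssim9/5.
\]
This proves Proposition~\ref{main}, and with it Theorem~\ref{upper}. \qed

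\section{A Matching Lower Bound}\label{lb}

We now prove Theorem~\ref{lower}. Let $G$ be a graph on $\{0,\dots,\beta-1\}$, with $\beta\ge2$. Name the nine members of an ordered clique
\[
a=(a_1,a_2,a_3),\qquad b=(b_1,b_2),\qquad p,\ q,\ u,\ v.
\]
Write $\bar x=\beta-1-x$, applied digit by digit. Encode such a tuple as the unit grid cell with the following indices in base $\beta$:
\[
\begin{array}{lll}
x_1=(a,p,u),& x_3=(b,u,v,p),& x_5=(\bar p,\bar u),\\
x_2=(\bar a,q,v),& x_4=(\bar b,\bar u,\bar v,q),& x_6=(\bar q,\bar v).
\end{array}
\]
The grid has $\beta^{24}$ cells. Each of the six shapes below involves exactly five of the nine names. Let $R_j$ contain one block for every assignment of an ordered $5$-clique of $G$ to those five names, with digits given by the encoding.
\[
\begin{array}{c|c|l}
&\text{shape}&\text{names}\\\hline
R_1&(3,3,2,2,0,0)&a,b\\
R_2&(4,4,0,0,1,1)&a,p,q\\
R_3&(5,3,0,0,2,0)&a,p,u\\
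R_4&(3,5,0,0,0,2)&a,q,v\\
R_5&(0,0,5,4,2,0)&b,u,v,p\\
R_6&(0,0,4,5,0,2)&b,u,v,q
\end{array}
\]
In a cell that lies in a block of every $R_j$, all copies of each name agree. This is enforced by $R_1$ for $a$ and $b$, by $R_3$ and $R_5$ for $p$ and $u$, and by $R_4$ and $R_6$ for $q$ and $v$. Every two names occur together in some row. The cells that satisfy all six conditions therefore correspond exactly to the ordered $9$-cliques of $G$.

Each $R_j$ is an antichain. To see this, suppose that one of its blocks is at most another on every axis. Axes $1,2$ force equal values of $a$ in $R_1,\dots,R_4$. Axes $3,4$ force equal values of $b$ in $R_1$, and of $(b,u,v)$ in $R_5$ and $R_6$. The remaining names are then compared in one direction on one of the axes $1,\dots,4$, and in the opposite direction on axis $5$ or $6$. So the two blocks coincide.

Let $D_j$ be the set of cells that lie in or below a block of $R_j$. Let $D_j^-$ be $D_j$ without the blocks of $R_j$. Since $R_j$ is an antichain, $D_j^-$ consists of the cells in or below a block obtained by lowering a member of $R_j$ by one step on one axis. Both sets are thus unions of $O(\beta^5)$ boxes anchored at the origin. The number of ordered $9$-cliques is
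\[
\sum_x\prod_{j=1}^6\Big(\big(1-[x\in D_j^-]\big)-\big(1-[x\in D_j]\big)\Big).
\]
Expansion gives $64$ signed terms. Each equals $\beta^{24}-\mathrm{HV}(P)$ for a set $P$ of $O(\beta^5)$ integer points and $r=0$. If desired, dominated points can be removed in time $\tO(\beta^5)$. This proves the statement for the hypervolume indicator.

For the EHVI, put $M=\beta^5\ge32$, which bounds all coordinates of $P$. Take $\mu_i=2M$ and $\sigma_i=1$. By \eqref{sum},
\[
\prod_i\psi_i(0)-\mathrm{EHVI}=\int_{\mathrm{DomSet}(P)}\prod_i\Pr(\xi_i\ge z_i)\,dz.
\]
The right side differs from the integer $\mathrm{HV}(P)$ by at most $6M^6\exp(-M^2/2)<1/2$. Rounding, by binary search, recovers $\mathrm{HV}(P)$. \qed

\section{Conclusion and Future Work}\label{end}

For six objectives, the exponent of exact EHVI and hypervolume computation drops from $2$ to $9/5+\varepsilon$. The conditional lower bound for combinatorial algorithms rises from $3/2$ to $9/5$, so the two bounds meet. All tables and decompositions depend only on $P$, and can be reused for further candidates.

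The result is asymptotic. Its constants and logarithmic factors grow very rapidly as $\varepsilon$ decreases, and the algorithm has not been implemented. The lower bound leaves room for algorithms based on fast matrix multiplication. Section~\ref{joins} and Lemmas~\ref{chain} and~\ref{halving} carry over to any fixed number of objectives, but the proof of Proposition~\ref{main} is specific to six. Determining the optimal bag cost as a function of $m$ is a natural next step.

\end{document}
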